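# One-Pass Sketching of Exponential Hub and Authority Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng and Chu apply a combination of frequent directions (FD) and sparse subspace embedding (SpEmb) to the exponential hub and authority scores of a network. Their method reads the network twice, and no error bound for the scores is given. We determine the memory needed when the adjacency lists are read once. For every directed network on $n$ nodes, $\tilde O(n^{3/2}/\varepsilon)$ bits suffice to compute both score vectors to relative $\ell_1$ error $\varepsilon$, and the largest singular value to additive error $\varepsilon$. No spectral gap is assumed. We prove a matching lower bound $\Omega(\min\{n^2,n^{3/2}/\varepsilon\})$, and show that $\Omega(n^2)$ bits are needed if the edges arrive in arbitrary order. At constant accuracy, a top hub can be found with $\tilde O(n^{5/3})$ bits in every network, and the cost is $\tilde\Theta(n^{3/2})$ in dense networks. The algorithm applies SpEmb to the Gram matrix and uses it to correct a coarse sketch. For general matrices with $d$ columns, the same correction improves FD's error bound on the leading squared singular values by a factor of up to $\sqrt d$, apart from logarithms.

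## 1 Introduction

Given a directed network with adjacency matrix $A\in\{0,1\}^{n\times n}$, the exponential hub and authority scores of node $i$ are [2]
$$h^+_i=\big(\cosh\sqrt{AA^T}\big)_{ii},\qquad h^-_i=\big(\cosh\sqrt{A^TA}\big)_{ii}.$$
They are the diagonal entries of $e^{\mathcal A}$, where $\mathcal A=\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$. Both vectors sum to $Z=\frac12\operatorname{tr}e^{\mathcal A}$, which is half the Estrada index of $\mathcal A$.

Teng and Chu [1] approximate these scores with their fast frequent directions algorithm, SpFD. A first pass over the rows produces a basis $V$, a second forms $AV$, and the scores are computed from the SVD of $AVV^T$. Their experiments recover most of the top nodes.

The usual sketching guarantees say little about this task. The scores scale like $e^\sigma$, where $\sigma=\|A\|_2$ may be of order $n$. Even a constant factor approximation therefore calls for singular values with relative error about $1/n$. At that precision, the earlier one-pass guarantees known to us require as much memory as the whole matrix.

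*Can exponential scores be recovered from a one-pass sketch that is much smaller than the adjacency matrix, and how small can it be?* We show that they can, and that the right size is $n^{3/2}/\varepsilon$ up to logarithmic factors. SpFD runs its two components in series, so their errors add. We run a coarse sketch and SpEmb side by side, and let SpEmb estimate the error of the coarse sketch. The remaining noise is spread over all $n^2$ entries of the Gram matrix, and little of it reaches the directions that determine the scores.

Section 2 reviews earlier work and the tools we use. Section 3 develops the correction for general matrices. Section 4 gives the network algorithm and the main theorem, Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 Related Work

We write $a_i$ for the $i$th row of $A\in\mathbb R^{n\times d}$, viewed as a column vector, and $M=A^TA=\sum_i a_ia_i^T$. For networks $d=n$. We put $L=\ln d$ and assume that $d$ exceeds an absolute constant. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ hides powers of $L$. Rows arrive once, in any order. Memory means the size of the state carried between arrivals. The final computation on that state is done in exact arithmetic.

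Exponential scores are usually computed by Gauss quadrature [2], partial factorizations [3] or randomized diagonal estimation [4]. These methods access $A$ repeatedly. In streams, Braverman et al. [5] estimate the Estrada index of a sparse Laplacian with spectrum in $[0,\theta]$. Their number of passes grows linearly with $\theta$, and their space grows exponentially with $\theta$. One-pass eigenvalue sketches [6], [7] use order $\varepsilon^{-4}$ words for relative error $\varepsilon$, even at bounded stable rank.

### 2.1 Sparse Subspace Embedding (SpEmb)

A SpEmb matrix with $s$ rows, also called a CountSketch [8], [9], has one nonzero in each column $e$. This is a random sign $\xi_e$, placed in a uniformly random row $\pi(e)$. Fix $p=2\lceil L\rceil$. We take $s$ to be a power of two, and take $\xi$ and $\pi$ to be independent of each other and each $2p$-wise independent. They then occupy $O(L^2)$ bits.

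Pagh [10] applied this sketch to the entries of a matrix product. The observation that a row stream supports any linear sketch of $M$ appears in [11].

### 2.2 Frequent Directions (FD)

FD [12], [13], in the form used in [1], maintains $2\ell$ rows. Its $i$th iteration reduces all squared singular values by the $(\ell+1)$th one, $\delta_i$, and truncates at zero. With $\Delta=\sum_i\delta_i$, its output $B$ satisfies
$$0\preceq M-B^TB\preceq\Delta I,\qquad \Delta\le\frac{\|A-A_j\|_F^2}{\ell-j}\quad(0\le j<\ell),$$
where $A_j$ is the best rank-$j$ approximation. Iteration $i$ removes a matrix of rank at most $2\ell$ and norm $\delta_i$ from the Gram matrix. Hence
$$\|M-B^TB\|_F\le\sqrt{2\ell}\,\Delta.\tag{1}$$

### 2.3 Probabilistic Tools

The following facts concern matrices of size at most $d\times d$.

* **Matrix Bernstein** [14]. Let $X_e$ be independent and centered, with $\|X_e\|_2\le b$. Suppose $\sum\mathbb EX_eX_e^T$ and $\sum\mathbb EX_e^TX_e$ have norm at most $v$. Then $\|\sum X_e\|_2\lesssim\sqrt{vL}+bL$ with probability at least $1-d^{-10}$.
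* **Noncommutative Khintchine** [15]. For independent signs and fixed $F_e$, the Schatten $p$-norm satisfies
$$\Big(\mathbb E\big\|\textstyle\sum\xi_eF_e\big\|_{S_p}^p\Big)^{1/p}\lesssim\sqrt L\,\max\big\{\|\sum F_eF_e^T\|_2,\|\sum F_e^TF_e\|_2\big\}^{1/2}.$$
* **Decoupling** [16]. In any norm, the $L^p$ norm of $\sum_{e\ne e'}\xi_e\xi_{e'}F_{ee'}$ is at most an absolute constant times that of $\sum_{e\ne e'}\xi_e\xi'_{e'}F_{ee'}$, where $\xi'$ is an independent copy of $\xi$.

## 3 Correcting a Sketch via Sparse Subspace Embedding

Let $s$ be the least power of two with $s\ge d\ell$, and let $J$ be an odd integer that is a sufficiently large multiple of $L$ up to rounding. Let $S_0,\dots,S_J\in\mathbb R^{s\times d^2}$ be independent SpEmb matrices. We identify a $d\times d$ matrix with the vector of its entries. The vectors $S_rM$ are maintained by adding $S_r(a_ia_i^T)$ when row $i$ arrives.

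Suppose another sketch supplies a *predictor* $C$, independent of the $S_r$, and a number $\rho\ge\|M-C\|_F$. By linearity we can form $S_r(M-C)$ after the stream has ended. Estimating only the remainder of a coarse approximation is a familiar way to reduce variance, used for instance in Hutch++ [17]. Here it requires no further access to the data.

**Algorithm 1: Correction**

**Input:** $S_0M,\dots,S_JM$, predictor $C$, bound $\rho$. **Output:** $\hat M$.

1. Set $\nu=\rho/\sqrt s$. Let $Q$ be the entrywise median of $C+S_r^TS_r(M-C)$ over $r=1,\dots,J$.
2. Obtain $C'$ by moving each $C_{jk}$ to the nearest point of $[Q_{jk}-2\nu,Q_{jk}+2\nu]$.
3. Return the symmetric part $\hat M$ of $C'+S_0^TS_0(M-C')$.

The first two steps remove large entries from the remainder. The next lemma shows that the resulting noise obeys, up to logarithms, the same bounds as a Gaussian matrix with entries of size $\nu$.

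**Lemma 1.** *With probability at least $1-d^{-8}$ over $S_1,\dots,S_J$, the following holds for all fixed $X,Y$ with $d$ rows and at most $d$ columns:*
$$\Big(\mathbb E_{S_0}\|X^T(\hat M-M)Y\|_2^p\Big)^{1/p}\lesssim L^{3/2}\nu\max\{\|X\|_F\|Y\|_2,\ \|X\|_2\|Y\|_F\}.$$

*Proof.* Each entry of $C+S_r^TS_r(M-C)$ is an unbiased estimate of the corresponding entry of $M$, with variance at most $\nu^2$. By the Chebyshev and Chernoff inequalities, all medians are within $2\nu$ of their targets with probability at least $1-d^{-8}$. On this event each interval in step 2 contains $M_{jk}$. Thus $R=M-C'$ satisfies
$$\|R\|_F\le\rho,\qquad \max_e|R_e|\le4\nu.$$

The matrix $\hat M-M$ is the symmetric part of $G=(S_0^TS_0-I)R$. The claimed bound is symmetric in $X$ and $Y$, so it suffices to treat $G$. With $F_{(j,k)}=X^Te_je_k^TY$,
$$X^TGY=\sum_{e\ne e'}\xi_e\xi_{e'}\mathbf 1[\pi(e)=\pi(e')]R_{e'}F_e .$$
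Since $p$ is even, $\|X^TGY\|_{S_p}^p$ expands into terms involving at most $2p$ indices each. We may therefore compute its expectation under full independence.

Decoupling reduces the problem to $\sum_e\xi_ec_eF_e$, where
$$c_e=\sum_{e'\ne e}\xi'_{e'}\mathbf 1[\pi(e')=\pi(e)]R_{e'}.$$
Given $\pi(e)$, these summands are independent, centered and bounded by $4\nu$, with total variance at most $\nu^2$. The scalar Bernstein inequality gives $(\mathbb E|c_e|^p)^{1/p}\lesssim p\nu$. As $d^{2/p}\lesssim1$, we get $(\mathbb E\max_e|c_e|^p)^{1/p}\lesssim L\nu$. Finally,
$$\sum_eF_eF_e^T=\|Y\|_F^2X^TX,\qquad\sum_eF_e^TF_e=\|X\|_F^2Y^TY.$$
The Khintchine inequality, applied conditionally on the $c_e$, completes the proof. ∎

By Markov's inequality, a random variable exceeds $e^5$ times its $L^p$ norm with probability at most $d^{-10}$. We use this to turn moment bounds into probability bounds.

**Theorem 1.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and let $r_k=\#\{i:\lambda_i>\lambda_k/2\}$. Run FD alongside the SpEmb sketches, and apply Algorithm 1 with $C=B^TB$ and $\rho=\sqrt{2\ell}\Delta$. This takes one pass and $O(d\ell L)$ words. With probability at least $1-1/d$, every $k$ with $\lambda_k>0$ satisfies*
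$$|\lambda_k(\hat M)-\lambda_k|\lesssim L^{3/2}\Delta\sqrt{\frac{r_k}{d}}+L^3\frac{\Delta^2}{\lambda_k}.$$

*Proof.* The choice of $\rho$ is valid by (1). If $\Delta=0$ then $\hat M=M$, so assume $\Delta>0$. For a large constant $c$, put
$$\kappa=cL^{3/2}\Delta/\sqrt d,\qquad\gamma=2\kappa\sqrt{r_k}+4\kappa^2d/\lambda_k,\qquad T=\gamma I+(\lambda_kI-M)_+ .$$
Then $\|T^{-1}\|_2\le1/\gamma$ and $\operatorname{tr}T^{-1}\le r_k/\gamma+2d/\lambda_k$. On the event of Lemma 1, except with probability $d^{-10}$,
$$\|T^{-1/2}(\hat M-M)T^{-1/2}\|_2^2\le\kappa^2\Big(\frac{r_k}{\gamma^2}+\frac{2d}{\gamma\lambda_k}\Big)\le\frac34.$$
Hence $M-T\preceq\hat M\preceq M+T$. The $k$th eigenvalues of $M\pm T$ are $\lambda_k\pm\gamma$. A union bound over $k$ finishes the proof. ∎

**Remark 1.** FD alone guarantees error $\Delta$. If $\|A\|_F^2\le r\|A\|_2^2$, Theorem 1 gives $\lambda_1$ to relative error $\varepsilon$ with
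$$\tilde O\big(r^{3/2}\sqrt d/\varepsilon+rd/\sqrt\varepsilon\big)$$
words, compared with $O(rd/\varepsilon)$ for FD. The hard instances of Theorem 3 have stable rank at most 2. They show that our bound is optimal, up to logarithms and word length, for constant $r\ge2$ and $d^{-3/2}\le\varepsilon\le d^{-1}$.

## 4 Hub and Authority Scores in One Pass

Let the network have $m$ edges, out-degrees $d_i^+$ and in-degrees $d_j^-$. Applying $A$ and $A^T$ to the all-ones vector gives
$$m\le n\sigma,\qquad\sum_i(d_i^+)^2\le n\sigma^2,\qquad\sum_j(d_j^-)^2\le n\sigma^2.\tag{2}$$
Define the entire functions $f(x)=\cosh\sqrt x$ and $g(x)=(f(x)-1)/x$. Then
$$h_i^+=1+a_i^Tg(M)a_i,\qquad h_j^-=f(M)_{jj}.$$

Put $K=n/\sigma\ge1$. A network can have order $K$ singular values close to $\sigma$, and the noise on their joint eigenspace grows like $\sqrt K$. FD is an adequate predictor when $K$ is bounded. In general we need a predictor whose error bound is smaller by a factor $\sqrt K$.

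We obtain one by sampling edges and shrinking the singular values once. Sampling entries according to row and column sums follows [18], and denoising by singular value thresholding is standard [19]. We use running in-degrees because the final ones are not yet known.

**Algorithm 2: One-pass scores**

**Input:** the rows of $A$, size parameter $\ell$. **Output:** $\hat\sigma,\hat h^+,\hat h^-$.

1. During the pass, maintain all degrees, the first $n\ell$ edges, and $S_0M,\dots,S_JM$.
2. Also maintain two independent edge samples for each power of two $1\le\tau\le2n$. If $(i,j)$ is the $c$th edge entering $j$, keep it with probability
$$p_{ij}=\min\{1,\ \ell(\tau+d_i^++c)/\tau^2\}$$
and weight $1/p_{ij}$. Abandon any sample that exceeds $6n\ell$ edges.
3. After the pass, if $m\le n\ell$, return the exact values.
4. Otherwise take the least $\tau$ with $n\tau^2\ge\max\{\sum(d_i^+)^2,\sum(d_j^-)^2\}$. Call its samples $\tilde A$ and $\tilde A'$.
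5. Set $\eta=c_1\tau L/\sqrt\ell$, for a large constant $c_1$. Obtain $B$ by replacing each singular value $x$ of $\tilde A$ with $(x-\eta)_+$.
6. Compute $\hat M$ by Algorithm 1 with $C=B^TB$ and $\rho=4\eta\sqrt m$.
7. Return $\hat\sigma=\lambda_1(\hat M)^{1/2}$, $\ \hat h_i^+=1+\tilde a_i'^Tg(\hat M)\tilde a_i'$ and $\hat h_j^-=f(\hat M)_{jj}$.

The state consists of $O(n\ell L)$ integers of $O(L)$ bits each.

### 4.1 Main Theorem

For a sufficiently large constant $c_0$, assume throughout this subsection that
$$\varepsilon:=c_0L^4\sqrt n/\ell\le1.\tag{3}$$
The two lemmas concern the case $m>n\ell$. In this case $\sigma>\ell$ by (2).

**Lemma 2.** *With probability $1-O(n^{-10})$, neither selected sample is abandoned, both are within $\eta$ of $A$ in spectral norm, and $\|M-B^TB\|_F\le\rho$. Moreover $\nu\lesssim L\sigma^{3/2}/\ell$.*

*Proof.* Cauchy–Schwarz gives $m\le n\tau$, so $\tau>\ell$. Minimality and (2) then give $\tau\le2\sigma$. The expected size of a sample is at most
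$$\frac{\ell}{\tau^2}\Big(m\tau+\sum(d_i^+)^2+\sum(d_j^-)^2\Big)\le3n\ell,$$
so abandonment has probability at most $e^{-n\ell}$.

An entry of $\tilde A-A$ vanishes unless it is an edge with $p_{ij}<1$. In that case both its magnitude and its variance are at most
$$\frac{\tau^2}{\ell(\tau+d_i^++c)}\le\frac{\tau}{\ell}\le\frac{2\sigma}\ell.\tag{4}$$
The variances sum to at most $\tau^2/\ell$ in each row. In each column, a harmonic sum bounds them by $O(\tau^2L/\ell)$. Matrix Bernstein gives $\|\tilde A-A\|_2\le\eta$, and likewise for $\tilde A'$.

It follows that $\|A-B\|_2\le2\eta$. By Weyl's inequality each singular value of $B$ is at most the corresponding one of $A$, so $\|B\|_F\le\sqrt m$. Therefore
$$\|M-B^TB\|_F\le\|A^T(A-B)\|_F+\|(A-B)^TB\|_F\le4\eta\sqrt m.$$
The bound on $\nu$ follows from $s\ge n\ell$ and $m\le n\sigma$. ∎

Next we follow the noise through the exponential. Define
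$$T=I+\frac{\sigma^2I-M}{2\sigma},\qquad E=\frac{\hat M-M}{2\sigma},\qquad\hat T=T-E.$$
With $\varphi(t)=e^{(1-t)/2}$, let
$$W=\varphi(T),\qquad\hat W=\varphi(\hat T),\qquad\zeta=\|W\|_F^2\ge1.$$
We call the $2n$ vectors $a_i/\sigma$ and $e_j$ *test vectors*. Each has norm at most one. Put $\delta=c_2L^{5/2}\sqrt n/\ell$, where $c_2$ is a large constant chosen before $c_0$. By (3), $\delta L\le(c_2/c_0)\varepsilon\le1$.

**Lemma 3.** *With probability $1-O(n^{-8})$:*

1. $|\hat\sigma-\sigma|\le2\delta$, $\ \|\hat W\|_2\le2$ *and* $\|\hat W\|_F\lesssim L\sqrt\zeta$;
2. $\|\hat W-W\|_F\lesssim\delta L\sqrt\zeta$;
3. *every test vector $y$ satisfies*
$$\|(\hat W-W)y\|_2\lesssim\delta L\big(\|Wy\|_2+\sqrt{K\zeta/n}\big)+\delta^2K/\sqrt n.$$

*Proof.* Separating the eigenvalues of $M$ at $\sigma^2/2$ shows that $T^{-1}\preceq2M/\sigma^2+4I/\sigma$. Also $T\succeq I$. Thus, for every test vector,
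$$\operatorname{tr}T^{-1}\le6K,\qquad y^TT^{-1}y\le6n/\sigma^2=6K^2/n.\tag{5}$$
Condition on the events of Lemmas 1 and 2. Then
$$\big(\mathbb E\|X^TEY\|_2^p\big)^{1/p}\lesssim\frac{\delta}{c_2\sqrt K}\max\{\|X\|_F\|Y\|_2,\|X\|_2\|Y\|_F\}.\tag{6}$$

**Part 1.** Take $X=Y=T^{-1/2}$. Except with probability $n^{-10}$,
$$\|T^{-1/2}ET^{-1/2}\|_2\le\delta,\quad\text{so}\quad(1-\delta)T\preceq\hat T\preceq(1+\delta)T.\tag{7}$$
The ordered eigenvalues therefore satisfy $|\hat t_b-t_b|\le\delta t_b$. The smallest $t_b$ equals one, which gives the bounds on $\hat\sigma$ and $\|\hat W\|_2$.

Considering $t\le20L$ and $t>20L$ separately gives
$$t^2e^{-(1-\delta)t}\lesssim L^2e^{-t}+n^{-5}\qquad(t\ge1).\tag{8}$$
Consequently
$$\sum_bt_b^2e^{-t_b}+\sum_b\hat t_b^2e^{-\hat t_b}\lesssim L^2\zeta.\tag{9}$$
Since $\hat t_b\ge1/2$, this bounds $\|\hat W\|_F$.

**Part 2.** Let $u_b$ and $\hat u_a$ be orthonormal eigenvectors of $T$ and $\hat T$. Put $\Xi_{ab}=\hat u_a^T\hat T^{-1/2}ET^{-1/2}u_b$. By (7), $\|\Xi\|_2\le\sqrt2\delta$. We have
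$$\hat u_a^T(\hat W-W)u_b=(\varphi(\hat t_a)-\varphi(t_b))\,\hat u_a^Tu_b,\qquad(t_b-\hat t_a)\,\hat u_a^Tu_b=\sqrt{\hat t_at_b}\,\Xi_{ab}.$$
For $1/2\le t<t'$,
$$\sqrt{tt'}\,\frac{\varphi(t)-\varphi(t')}{t'-t}\lesssim te^{-t/2}.$$
This follows from the mean value theorem when $t'\le2t$, and from $\sqrt{tt'}/(t'-t)\le\sqrt2$ otherwise. Hence
$$\|\hat W-W\|_F^2\lesssim\sum_{a,b}\big(\hat t_a^2e^{-\hat t_a}+t_b^2e^{-t_b}\big)\Xi_{ab}^2.$$
Every row and column of $\Xi$ has squared norm at most $2\delta^2$, so (9) proves part 2.

**Part 3.** The term of $\hat W-W$ that is linear in $E$ is
$$\Lambda=\frac12\int_0^1W^{1-x}EW^x\,dx.$$
Write $y_b=u_b^Ty$. Apply Minkowski's inequality, then (6), then Cauchy–Schwarz in $x$. Except with probability $n^{-10}$,
$$\|\Lambda y\|_2^2\lesssim\frac{\delta^2}K\sum_{a,b}y_b^2\int_0^1e^{-(1-x)t_a-xt_b}\,dx.$$
If $t\le t'$ are the two eigenvalues in the integral, it is at most $e^{-t}\min\{1,1/(t'-t)\}\le2te^{-t}/t'$. Using (5), (8) and (9),
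$$\begin{aligned}\|\Lambda y\|_2^2&\lesssim\frac{\delta^2}K\Big(y^TT^{-1}y\sum_at_ae^{-t_a}+\operatorname{tr}T^{-1}\sum_bt_be^{-t_b}y_b^2\Big)\\&\lesssim\delta^2L^2\big(K\zeta/n+\|Wy\|_2^2\big).\end{aligned}$$

For the remainder, let $R_z=(zI-T)^{-1}$ and $\hat R_z=(zI-\hat T)^{-1}$. Integrating along the boundary of the sector $|\arg z|\le\pi/4$ gives
$$\hat W-W-\Lambda=\frac1{2\pi\mathrm i}\int\varphi(z)\,\hat R_zER_zER_z\,dz.$$
On this contour $|z-t|\ge t/\sqrt2$ for all $t>0$. Together with (7), this implies
$$\|\hat R_zT^{1/2}\|_2\lesssim1,\qquad\|T^{1/2}R_zT^{1/2}\|_2\lesssim1,\qquad\|T^{1/2}R_zy\|_2\lesssim\|T^{-1/2}y\|_2.$$
The function $|\varphi|$ is integrable on the contour. By (5) and (7), the remainder applied to $y$ has norm $O(\delta^2K/\sqrt n)$. A union bound over the test vectors completes the proof. ∎

**Theorem 2.** *Under (3), Algorithm 2 uses $O(n\ell L^2)=O(n^{3/2}L^6/\varepsilon)$ bits. For every network, with probability at least $1-1/n$,*
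$$|\hat\sigma-\sigma|\le\varepsilon,\qquad\|\hat h^\pm-h^\pm\|_1\le\varepsilon\|h^\pm\|_1.$$
*If $\varepsilon\sqrt{n/\sigma}\le1$, then on the same event*
$$\|\hat h^\pm-h^\pm\|_\infty\le\varepsilon\sqrt{n/\sigma}\,\|h^\pm\|_\infty.$$

*Proof.* The output is exact if $m\le n\ell$, so assume $m>n\ell$. Lemma 3 gives the claim about $\hat\sigma$.

We first express the scores through $W$. Let $f_0(x)=\frac12e^{\sigma+(x-\sigma^2)/(2\sigma)}$, so that $f_0(M)=\frac12e^\sigma W^2$ and $f_0(\hat M)=\frac12e^\sigma\hat W^2$. For every real $x\le(\sigma+1)^2$,
$$|f(x)-f_0(x)|+|\sigma^2g(x)-f_0(x)|\lesssim\frac{L^2}\sigma f_0(x)+n^{-8}e^\sigma.\tag{10}$$
To see this, suppose first that $x=w^2$ with $\sigma-10L\le w\le\sigma+1$. Then $f_0(x)=\frac12e^{w+(\sigma-w)^2/(2\sigma)}$, and each of $f$, $\sigma^2g$, $f_0$ equals $\frac12e^w(1+O(L^2/\sigma))$. For all smaller $x$, including negative $x$, each of $|f|,|g|,f_0$ is $O(e^{\sigma-10L})$, and $\sigma\le n$. This proves (10). Note that $L^2/\sigma\le\delta$.

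For a test vector $y=a_i/\sigma$ put $\tilde y=\tilde a_i'/\sigma$, and for $y=e_j$ put $\tilde y=y$. By Lemma 2, $\|\tilde y\|_2\le2$. By (10), the corresponding score and its estimate, each divided by $e^\sigma/2$, are
$$(1+O(\delta))\|Wy\|_2^2+O(n^{-8})\quad\text{and}\quad(1+O(\delta))\|\hat W\tilde y\|_2^2+O(n^{-8}).\tag{11}$$
Summing over the $e_j$ shows that $2e^{-\sigma}Z\asymp\zeta$.

The sample $\tilde A'$ is independent of $\hat W$. Given $\hat W$, the vector $\hat W(\tilde a_i'-a_i)$ is a sum of independent centered vectors. By (4), their norms are at most $4\sigma/\ell$ and their total variance is at most $(2\sigma/\ell)\|\hat W\|_F^2$. Bernstein's inequality and $\sigma>\ell$ give, for all test vectors with probability at least $1-n^{-9}$,
$$\|\hat W(\tilde y-y)\|_2\lesssim L^{3/2}\sqrt\zeta/\ell\lesssim\delta\sqrt{\zeta/n}.\tag{12}$$

Each of the two families of test vectors forms a matrix of spectral norm one. Summing over either family and using part 2 of Lemma 3 and (12), we get
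$$\sum_y\|Wy\|_2^2\le\zeta,\qquad\sum_y\|\hat W\tilde y-Wy\|_2^2\lesssim\delta^2L^2\zeta.$$
Cauchy–Schwarz and (11) now yield $\|\hat h^\pm-h^\pm\|_1\lesssim\delta LZ$.

For the last claim, fix a family and put $\omega=2e^{-\sigma}\|h^\pm\|_\infty$. The largest score is at least $Z/n$, so $\omega\gtrsim\zeta/n$. By (11), $\|Wy\|_2^2\lesssim\omega$ throughout the family. The hypothesis gives $\delta L\sqrt K\le1$. Part 3 of Lemma 3 and (12) then imply
$$\|\hat W\tilde y-Wy\|_2\lesssim\delta L\sqrt{K\omega}.$$
Thus $\|\hat h^\pm-h^\pm\|_\infty\lesssim\delta L\sqrt K\,\|h^\pm\|_\infty$. Choosing $c_0$ large absorbs all implied constants. ∎

**Corollary 1.** *Let $0<\theta\le1$. In one pass, all hub scores can be computed to within $\theta$ times the largest hub score, and likewise for authorities, with probability at least $1-1/n$. This takes $\tilde O(n^{5/3}/\theta^{2/3})$ bits on arbitrary networks. It takes $\tilde O(n^{3/2}/\theta)$ bits on dense networks, meaning those with $\sigma=\Omega(n)$.*

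*Proof.* The second bound is immediate from Theorem 2. For the first, either the output is exact or $\sigma>\ell$. In the latter case $\varepsilon\sqrt{n/\sigma}\le c_0L^4n/\ell^{3/2}$, so $\ell=\tilde O((n/\theta)^{2/3})$ suffices. ∎

Table 1 compares the memory required by the available guarantees.

| One-pass method | Memory, up to logarithms |
|---|---|
| FD [13] | $n^2$ |
| Entry sampling [18] | $n^2$ (all edges) |
| Eigenvalue sketches [6], [7] | at least $n^2$ |
| Any estimate from the SpFD sketch [1] | $n^2$ is necessary (Remark 2) |
| Algorithm 2 | $n^{3/2}$ |
| Any algorithm | $n^{3/2}$ is necessary (Theorem 3) |

*Table 1. Estimating $\sigma$ to a small constant additive error in a dense network.*

## 5 Lower Bounds

The bounds in this section allow free access to random bits. They use a variant of the one-way gap Hamming bound [20], which we prove in the form we need.

**Lemma 4.** *Let $X$ be uniform in $\{\pm1\}^D$. Let $Y$ be independent of $X$, with $\|Y\|_2^2=D$ and $\mathbb EYY^T=I$. Alice knows $X$ and sends $b$ bits to Bob, who knows $Y$. If Bob outputs the sign of $\langle X,Y\rangle$ with probability at least $0.99$, then $b\ge D/8$.*

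*Proof.* Let $F\in\{\pm1\}$ be his output. The scalar Khintchine inequality gives $\mathbb E|\langle X,Y\rangle|\ge\sqrt{D/2}$. Applying Cauchy–Schwarz on the failure event,
$$\mathbb E\,F\langle X,Y\rangle\ge\sqrt{D/2}-0.2\sqrt D\ge\sqrt D/2.$$
Fix the protocol's random bits so that this inequality persists. For each message $\mu$, let $v_\mu=\mathbb E_Y[F(\mu,Y)Y]$. Bessel's inequality gives $\|v_\mu\|_2\le1$. The maximal inequality for subgaussian variables now gives
$$\sqrt D/2\le\mathbb E\max_\mu\langle X,v_\mu\rangle\le\sqrt{2b}.\qquad∎$$

**Theorem 3.** *Let $0<\varepsilon\le1$. Suppose a one-pass row algorithm performs one of the following tasks, with probability at least $2/3$, on every network with $\sigma\ge n/16$:*

1. *estimate $\sigma$ to additive error $\varepsilon$;*
2. *estimate $Z$ within a factor $e^\varepsilon$;*
3. *output a node whose hub score is at least $e^{-\varepsilon}\|h^+\|_\infty$.*

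*Then it uses $\Omega(\min\{n^2,n^{3/2}/\varepsilon\})$ bits.*

Since $Z=\|h^\pm\|_1$, the second task shows that the $\ell_1$ guarantee of Theorem 2 has optimal cost up to logarithms, until that cost reaches the trivial $n^2$.

*Proof.* **Construction.** Choose a power of two $N$ with $16N\le n<32N$. Let $k\le N$ be a power of two exceeding a large constant. Alice holds a uniform $X\in\{\pm1\}^{k\times N}$ with rows $x_j$. Bob holds a uniform $i\in[k]$ and a uniform $y\in\{\pm1\}^N$. By Lemma 4 with $Y=\sqrt k\,e_i\otimes y$, finding the sign of $\langle x_i,y\rangle$ takes $\Omega(kN)$ bits.

Let $\chi_1,\dots,\chi_k$ be distinct rows of a Hadamard matrix of order $N$. Define unit vectors
$$z_j=\frac{(\chi_j,x_j)}{\sqrt{2N}},\qquad w_\pm=\frac{(\chi_i,\pm y)}{\sqrt{2N}}.$$
Encode such a vector $z$ by
$$r(z)=\tfrac12\big(\mathbf 1+\sqrt{2N}z,\ \mathbf 1-\sqrt{2N}z\big)\in\{0,1\}^{4N}.$$
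Then $\langle r(z),r(z')\rangle=N(1+\langle z,z'\rangle)$.

The matrix $A_\pm$ begins with $N/k$ copies of each of $r(z_j)$ and $r(-z_j)$, supplied by Alice. It ends with $2N$ copies of $r(w_\pm)$, supplied by Bob. Rows and columns represent distinct nodes, and we pad with isolated nodes. There is room for the disjoint union of $A_+$ and $A_-$.

Let $V$ have rows $z_j$, and put $\Gamma=VV^T$ and $\Sigma=V^TV/k$. Then $\|\Gamma\|_2\le k$ and $0\preceq\Sigma\preceq I$. We have $\mathbb E\|Xy\|_2^2=kN$ and $\mathbb E\|\Gamma e_i\|_2^2\le2$. By Markov's inequality and the central limit theorem, with probability at least $0.995$,
$$\sqrt N\lesssim|\langle x_i,y\rangle|\le N/2,\qquad\|Xy\|_2\lesssim\sqrt{kN},\qquad\|\Gamma e_i\|_2\lesssim1.\tag{13}$$
Assume (13) from now on.

**Singular values.** Replacing each row $r(z)$ by $\sqrt N(1,z)$ preserves $A_\pm A_\pm^T$. After this replacement, the Gram matrix of the columns is $2N^2$ times
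$$\operatorname{diag}(1,\Sigma)+(1,w_\pm)(1,w_\pm)^T.$$
The largest eigenvalue $\mu_\pm$ of this matrix lies in $[2,3]$, and all others are at most one by interlacing. Thus $\sigma_\pm=N\sqrt{2\mu_\pm}\ge2N$. The number $\mu_\pm$ solves
$$\psi_\pm(t):=\frac1{t-1}+w_\pm^T(tI-\Sigma)^{-1}w_\pm=1.$$
Since $Vw_\pm=e_i/2\pm Xy/(2N)$, expanding the resolvent gives
$$\psi_+(t)-\psi_-(t)=\sum_{j\ge1}\frac{e_i^T\Gamma^{j-1}Xy}{k^jN}\,t^{-j-1}.$$
The first coefficient is $\theta=\langle x_i,y\rangle/(kN)$. By (13), every later coefficient has magnitude at most
$$\frac{\|\Gamma e_i\|_2\|Xy\|_2}{k^2N}\lesssim\frac{|\theta|}{\sqrt k}.$$
On $[2,3]$ we therefore have
$$\psi_+-\psi_-=\theta t^{-2}\big(1+O(k^{-1/2})\big),\qquad|\psi_+'-\psi_-'|\lesssim|\theta|.$$
Also $1/4\le-\psi_\pm'\le2$ and $|\psi_\pm''|\le4$ there. It follows that
$$\frac{\sigma_+-\sigma_-}{N\theta}\asymp1,\qquad\ln\frac{\mu_+|\psi_+'(\mu_+)|}{\mu_-|\psi_-'(\mu_-)|}=O(|\theta|).\tag{14}$$

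**Scores.** We omit the subscript $\pm$. A top eigenvector is
$$v=\big((\mu-1)^{-1},\ (\mu I-\Sigma)^{-1}w\big),\qquad\|v\|_2^2=|\psi'(\mu)|.$$
Bob's rows satisfy $\langle(1,w),v\rangle=1$. For Alice's rows, (13) gives $|\langle z_j,w\rangle|\le3/4$ and $\|\Sigma w\|_2^2\le\|Vw\|_2^2/k\lesssim1/k$. Hence
$$|z_j^T(\mu I-\Sigma)^{-1}w|\le\frac3{4\mu}+O(k^{-1/2})<\frac1\mu\le w^T(\mu I-\Sigma)^{-1}w.$$
So Bob's rows have the largest entries in the top left singular vector. All other singular values are at most $\sqrt2N$, and therefore
$$Z=\big(1+O(e^{-N/2})\big)\frac{e^\sigma}2,\qquad\|h^+\|_\infty=\big(1+O(e^{-N/2})\big)\frac{e^\sigma}{4N\mu|\psi'(\mu)|}.$$
By (13) and (14), each of $\sigma$, $\ln Z$ and $\ln\|h^+\|_\infty$ differs between $A_+$ and $A_-$ by at least $c\sqrt N/k$, for a constant $c>0$. Each difference has the sign of $\langle x_i,y\rangle$.

**Reduction.** Take $k$ to be the largest power of two not exceeding $\min\{N,c\sqrt N/(3\varepsilon)\}$. Alice runs the algorithm on her rows and sends its state. For the first two tasks, Bob completes the stream in both ways and compares the estimates. For the third, they use the disjoint union of $A_+$ and $A_-$, and Bob checks which part contains the output.

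A constant number of independent repetitions reduces the algorithm's failure probability below $0.005$. The memory is thus $\Omega(kN)$, as claimed. ∎

The final result shows that receiving the edges grouped by source is essential.

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that, when edges arrive in arbitrary order, estimating $\sigma$ or $\ln Z$ to additive error $\varepsilon_0$ in one pass, with probability at least $2/3$, requires $\Omega(n^2)$ bits.*

*Proof.* Let $N=\lfloor n/8\rfloor$. Alice holds a uniform $X\in\{\pm1\}^{N\times N}$, and Bob holds uniform $u,y\in\{\pm1\}^N$. Write $\bar u=\frac12(\mathbf 1+u,\mathbf 1-u)$ and $\bar y_\pm=\frac12(\mathbf 1\pm y,\mathbf 1\mp y)$. Define binary matrices, with blocks of order $2N$, by
$$A_\pm=\begin{bmatrix}\frac12\mathbf 1\mathbf 1^T+G&\bar u\mathbf 1^T\\\mathbf 1\bar y_\pm^T&0\end{bmatrix},\qquad G=\frac12\begin{bmatrix}X&-X\\-X&X\end{bmatrix}.$$
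Alice supplies the upper left block and Bob supplies the rest. Up to a column permutation, $A_\pm=A_0\pm(G\oplus0)$, where $A_0$ is $A_+$ with $G$ removed.

The matrix $A_0$ is constant on row and column classes of sizes $N,N,2N$. On their normalized indicators it acts as
$$N\begin{bmatrix}1/2&1/2&\sqrt2\\1/2&1/2&0\\\sqrt2&0&0\end{bmatrix}.$$
The bracketed matrix is symmetric and primitive. So the top singular value of $A_0$ is simple, with a gap of order $N$. Let $\beta$ be the unit Perron vector of the bracketed matrix. Its eigenvalue exceeds one, so the second row gives $\beta_1>\beta_2$.

With probability at least $0.995$, we have $\|G\|_2\lesssim\sqrt N$ and $|u^TXy|\gtrsim N$. Expand the top eigenvalue of the symmetric dilation in its perturbation series [21]. The even terms cancel in the difference, leaving
$$\sigma_+-\sigma_-=(\beta_1-\beta_2)^2\,\frac{u^TXy}N+O\big(\|G\|_2^3/N^2\big).$$
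The remainder is $O(N^{-1/2})$. Thus the difference has the sign of $u^TXy$ and is bounded away from zero. The spectral gap also gives $\ln Z_\pm=\sigma_\pm-\ln2+o(1)$. The reduction of Theorem 3, with $Y=u\otimes y$ in Lemma 4, finishes the proof. ∎

**Remark 2.** The SpFD sketch is a function of an intermediate matrix $SPA\in\mathbb Z^{q\ell\times n}$, where $P$ is a permutation and $S$ has $q$ SpEmb blocks [1]. Given $S$ and $P$, this matrix can be maintained edge by edge in $O(q\ell n\log n)$ bits. By Theorem 4, estimating $Z$ to small constant relative error from it requires $q\ell=\Omega(n/\log n)$. So the second pass in [1] cannot be avoided by processing a small sketch of this kind more cleverly. Algorithm 2 escapes the bound because its SpEmb acts on $A^TA$.

## 6 Concluding Remarks

Exponential hub and authority scores can be recovered to relative $\ell_1$ error $\varepsilon$ from one pass over the adjacency lists, and the optimal memory is $\tilde\Theta(\min\{n^2,n^{3/2}/\varepsilon\})$. Three issues are left open.

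* For finding a top hub, our bounds match on dense networks. Over all networks, at constant accuracy, they leave a gap between $n^{3/2}$ and $n^{5/3}$. The loss occurs in part 3 of Lemma 3, where the noise at a node of high degree is compared with the average score.
* The method of [1] uses two passes, and our lower bounds do not cover that setting. The optimal memory for two or more passes remains to be determined.
* Our results concern the stored state, and we report no experiments. Updating the Gram sketches takes $\tilde O(\sum_i(d_i^+)^2)$ time, and the final computation, as written, uses dense matrices. A practical version would need to reduce these costs and the logarithmic factors.
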